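# Online Median Tracking Converges without Moment Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Schaipp, Garrigos, Şimşekli and Gower (2025) proved that SGD with the median of at least three sampled gradients converges at rate $1/\sqrt T$ under state-dependent, symmetric $\alpha$-stable noise with $\alpha>1$. They left open the analysis of their online method, which tracks the median with one sample per iteration.

We give this analysis for smooth nonconvex objectives. The online method attains the same rate, in expectation and with high probability, for arbitrary symmetric noise with one controlled quantile. That quantile may grow with the gradient. No moment or density is needed, and the bounds contain neither $\log T$ nor the dimension.

For convex Lipschitz objectives, we couple two median trackers to obtain an exactly unbiased gradient estimator with exponential tails, at constant expected cost. This gives the minimax rate under the same noise assumption. We show that no estimator with a fixed sample size is unbiased with bounded variance on this class.

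## 1 Introduction

We consider the problem $\min_{w\in\mathbb R^d}\ell(w)$, where $\ell$ is accessed through noisy gradients

$$g_t=\nabla\ell(w_t)+\xi_t(w_t).\tag{1}$$

Stochastic gradient descent (SGD) can fail when the noise is heavy-tailed (Zhang et al., 2020). Schaipp et al. (2025) studied two remedies based on the median.

1. **Median across samples.** Sample Median Gradient Descent (SMGD) follows the componentwise median of an odd number $n\ge3$ of gradients drawn at $w_t$. Suppose that $\xi(w)=\Sigma(w)\zeta$, where $\zeta$ has i.i.d. standard symmetric $\alpha$-stable entries, $\alpha>1$, and $\|\Sigma(w)\|_F^2\le c_1+c_2\|\nabla\ell(w)\|^2$. Their main guarantee (Corollary 5.6) is an $\mathcal O(1/\sqrt T)$ bound on $\min_{t<T}\mathbb E\|\nabla\ell(w_t)\|^2$ for smooth $\ell$, and on the expected suboptimality for convex Lipschitz $\ell$.
2. **Median across iterations.** The online method draws one gradient per iteration and updates a running median estimate by one stochastic proximal point (SPP) step. It did well in their heavy-tailed experiments, but they gave no convergence guarantee, because the gradient distribution moves with $w_t$.

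**Limits of the sample median.** The guarantee for SMGD needs a tail condition. Take $\ell(w)=w^2/2$ and $\alpha$-stable noise with $\alpha(n+1)\le4$, for example Cauchy noise and $n=3$. The median of the noise exceeds $x$ with probability at least $\mathbb P(\xi>x)^{(n+1)/2}\asymp x^{-\alpha(n+1)/2}$. Hence $\mathbb E|\nabla\ell(w_t)|^2=\infty$ for all $t\ge1$.

**Symmetric noise.** Several other methods attain $1/\sqrt T$ for smooth $\ell$. Chen et al. (2020) bound clipped SGD in expectation under a uniform quantile condition. Armacki et al. (2025) obtain high-probability bounds, up to logarithms, for densities that are uniformly positive near zero. Vukovic and Jakovetic (2026) use the medoid of at least three gradients and assume a uniformly bounded first moment. These conditions do not let the noise scale grow with the gradient.

For convex problems, the median methods of Puchkin et al. (2024) and Kornilov et al. (2024) need polynomially decaying tails. Nekrasova et al. (2026) allow a growing scale and no symmetry, but they need a finite mean, and their rate degrades with the tail index.

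**Clipping the increment.** The online update also underlies centered clipping (Karimireddy et al., 2021) and Clip21 (Khirirat et al., 2023). Islamov et al. (2025) show that stochastic Clip21 can fail under mean-zero noise, and they modify it with momentum. Yu et al. (2023) analyze a smoothed variant for strongly convex problems. We know of no earlier guarantee for the unmodified update under heavy-tailed noise.

**Contributions.** We extend both parts of Corollary 5.6 of Schaipp et al. to all symmetric noise with one controlled quantile.

For smooth objectives we use the online method itself (Theorems 3.2 and 3.3, Corollary 3.5). The analysis only needs the population median to be well identified, so it also covers skewed and corrupted noise.

For convex Lipschitz objectives we debias the tracker by a coupling (Theorem 4.1, Corollary 4.2). The sample size is random, and Proposition 4.3 shows that this is necessary for unbiasedness.

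| Result | Objective | Condition on the symmetric noise | Growing scale | Samples per step | High probability |
|---|---|---|---|---|---|
| Chen et al. | smooth | one quantile | no | 1 | no |
| Armacki et al. | smooth | positive density | no | 1 | yes |
| Vukovic, Jakovetic | smooth | first moment | no | $\ge3$ | yes |
| Schaipp et al. | smooth or convex | stable, $\alpha>1$ | yes | $\ge3$ | no |
| Corollary 3.5(i) | smooth | one quantile | yes | 1 | yes |
| Corollary 4.2 | convex | one quantile | yes | $\mathcal O(1)$ on average | yes |

**Notation.** The norm $\|\cdot\|$ is Euclidean, and $C$ is a universal constant that may change between lines. For $\delta\in(0,1)$ we set $\Lambda=1+\log(1/\delta)$. Each oracle call at $w$ is a fresh draw from a law that depends measurably on $w$. We write $\mathbb E_t$ for the expectation given everything before iteration $t$. For nonsmooth convex $\ell$, $\nabla\ell$ is a measurable choice of subgradient.

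## 2 Preliminaries

### 2.1 Symmetric Noise without Moments

> **Assumption 2.1.** There are $q\in(0,1]$, $s_0>0$ and $s_1\ge0$ such that, for every $w$, the vectors $\xi(w)$ and $-\xi(w)$ have the same law, and
> $$\mathbb P\big(\|\xi(w)\|\le s(w)\big)\ge q,\qquad s(w):=\max\{s_0,\ s_1\|\nabla\ell(w)\|\}.$$

Every noise condition in the table implies this one. For the model of Schaipp et al., let $c$ be the $3/4$-quantile of $\|\zeta\|$. Since $\|\Sigma\zeta\|\le\|\Sigma\|_F\|\zeta\|$, we can take $q=3/4$, $s_0=c\sqrt{2c_1}$ and $s_1=c\sqrt{2c_2}$.

We call a symmetric vector $\xi$ *stable* if there is $\alpha\in(0,2]$ such that $p_1\xi+p_2\xi'$ has the law of $\xi$ whenever $p_1,p_2\ge0$ and $p_1^\alpha+p_2^\alpha=1$. Here $\xi'$ is an independent copy. This includes $\Sigma\zeta$ for every $\alpha$, as well as elliptically contoured stable noise.

### 2.2 The Online Median Method

Let $\mathcal D:\mathbb R^d\to\mathbb R$ be convex and $1$-Lipschitz, and let $\tau>0$. Starting from $m_0=0$, the online method of Schaipp et al. is

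$$m_{t+1}=\operatorname*{argmin}_m\ \mathcal D(m-g_t)+\frac1{2\tau}\|m-m_t\|^2,\qquad w_{t+1}=w_t-\eta_tm_{t+1}.\tag{2}$$

For $\mu\ge0$, let $\mathcal D_\mu(z)=\|z\|^2/(2\mu)$ if $\|z\|<\mu$, and $\mathcal D_\mu(z)=\|z\|-\mu/2$ otherwise. With $\mathcal D=\mathcal D_\mu$, the first update is

$$m_{t+1}=m_t+\frac{\tau\,(g_t-m_t)}{\max\{\mu+\tau,\ \|g_t-m_t\|\}}.$$

Up to rescaling $\tau$, their three methods are vectorwise clipping (VClip, $\mathcal D=\mathcal D_0$), Huber ($\mathcal D=\mathcal D_\mu$ with $\mu>0$), and componentwise clipping (CClip, $\mathcal D=\|\cdot\|_1/\sqrt d$).

## 3 Theory for the Online Median Method

In this section $\ell$ is $L$-smooth, and $\Delta>0$ satisfies $\Delta\ge\ell(w_0)-\inf\ell$. Define the excess median loss

$$R_w(e):=\mathbb E\big[\mathcal D(e-\xi(w))-\mathcal D(-\xi(w))\big].$$

It is finite for every noise law, since the integrand is bounded by $\|e\|$.

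> **Assumption 3.1.** There are $\sigma>0$, $\kappa\ge1$ and $0\le\beta\le1/(256\kappa)$ such that, for all $w$ and $e$,
> $$R_w(e)\ge\frac{\|e\|^2}{\max\{\sigma,\ \kappa\|\nabla\ell(w)\|,\ \kappa\|e\|\}}-\beta\|e\|.\tag{3}$$

Here $\sigma$ is the noise level, $\kappa$ allows for state dependence, and $\beta$ allows for a biased median. Our bounds control the gradient and the tracking error together, through

$$P_t:=\max\{\|\nabla\ell(w_t)\|,\ \|m_t-\nabla\ell(w_t)\|\}.$$

> **Theorem 3.2.** Let Assumption 3.1 hold, and run (2) with
> $$\tau=\sqrt{\frac{L\Delta}T},\qquad\eta_t=\frac{\tau}{32L\max\{\sigma,\ \kappa\|m_{t+1}\|\}}.\tag{4}$$
> If $T\ge\kappa^2\Lambda^2$, then with probability at least $1-\delta$,
> $$\Big(\frac1T\sum_{t<T}P_t\Big)^2\le C\left(\sigma\sqrt{\frac{L\Delta}T}+\frac{\kappa^2L\Delta}T+\frac{\sigma^2\Lambda}T+\beta^2\sigma^2\right).$$

A constant learning rate also works. It requires a large enough $\sigma$, which can always be arranged because (3) stays true when $\sigma$ increases.

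> **Theorem 3.3.** Let $B=4\sqrt{L\Delta}$. Suppose that (3) holds with $\beta=0$ and $\sigma\ge2\kappa B$ at every $w$ with $\|\nabla\ell(w)\|\le B$. Run (2) with $\tau=\sqrt{L\Delta/T}$ and $\eta_t\equiv\tau/(32L\sigma)$, and let $\delta_T=\exp(-\sqrt{L\Delta T}/(64\sigma))$. With probability at least $1-\delta_T$,
> $$\frac1T\sum_{t<T}P_t^2\le4096\,\sigma\sqrt{\frac{L\Delta}T}.$$
> Moreover,
> $$\frac1T\sum_{t<T}\mathbb E\|\nabla\ell(w_t)\|^2\le4096\,\sigma\sqrt{\frac{L\Delta}T}+4L\Delta T^2\delta_T=\mathcal O(1/\sqrt T).$$

The proofs are in Appendix A. They never compare the noise laws at two different points, so no continuity in $w$ is needed. Each SPP step is compared with the current true gradient, whose movement is controlled by smoothness.

We now verify Assumption 3.1.

> **Proposition 3.4.** Under Assumption 2.1, inequality (3) holds with $\beta=0$ in the following cases.
>
> (i) $\mathcal D=\mathcal D_\mu$ and $s(w)\le\mu/4$, with $\sigma=11\mu/q$ and $\kappa=11/q$.
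>
> (ii) $\mathcal D=\mathcal D_\mu$ for any $\mu\ge0$, and $\xi(w)$ is stable, with
> $$\sigma=22q^{-2}\max\{8s_0,\mu\},\qquad\kappa=22q^{-2}\max\{8s_1,1\}.$$
> For CClip, multiply the constants for $\mu=0$ by $\sqrt d$.
>
> (iii) As in (ii), but without stability, if $g_t$ is replaced by $\theta g_t+(1-\theta)g_t'$. Here $g_t'$ is a second sample at $w_t$, and $\theta$ is a fresh uniform variable on $[0,1]$.

Part (i) is a variant of Theorem 2 of Chen et al. (2020). Part (iii) smooths the noise before taking a median, an idea used with Gaussian perturbations by Puchkin et al. (2024). The random convex combination does this at the scale of the noise, without knowing that scale.

> **Corollary 3.5.** Let Assumption 2.1 hold.
>
> (i) Huber with one sample per iteration, $\mu=4\max\{s_0,s_1B,B\}$ and $\sigma=11\mu/q$ satisfies the conclusions of Theorem 3.3. If the noise is stable, with any index $\alpha\in(0,2]$, then so do VClip and CClip for a suitable $\sigma$.
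>
> (ii) There is $C_q$, depending only on $q$, such that for $T\ge C_q(1+s_1^2)\Lambda^2$, with probability at least $1-\delta$,
> $$\Big(\frac1T\sum_{t<T}\|\nabla\ell(w_t)\|\Big)^2\le C_q\left(s_0\sqrt{\frac{L\Delta}T}+\frac{(1+s_1^2)L\Delta}T+\frac{s_0^2\Lambda}T\right).\tag{5}$$
> With the parameters (4), this is attained by one-sample Huber if $s_1=0$, by one-sample VClip if the noise is stable, and by two-sample VClip in general.

For $s_1=0$, the right side of (5) has the same form as the bound for SGD under *sub-Gaussian* noise (Liu et al., 2023), with a quantile in place of the sub-Gaussian parameter.

**Skewed noise.** Suppose that each noise coordinate has median zero and a density of at least $f_0>0$ on $[-a,a]$. Then CClip satisfies Assumption 3.1 with $\sigma=\sqrt d/f_0$, $\kappa=\sqrt d/(f_0a)$ and $\beta=0$ (Appendix A.1). It therefore has no error floor. The sample median is biased in general: for exponential noise centered at its median and $n=3$, its mean is $5/6-\log2$.

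**Corrupted gradients.** Suppose that Assumption 3.1 holds with $\beta=0$, and each sample is independently replaced by an arbitrary vector with probability $\varepsilon\le1/(512\kappa)$. The excess loss is then at least $(1-\varepsilon)R_w(e)-\varepsilon\|e\|$. Theorem 3.2 applies with constants $(2\sigma,2\kappa,\varepsilon)$ and gives an error floor of order $\varepsilon^2\sigma^2$.

## 4 Coupled Median Trackers for Convex Lipschitz Functions

Subgradients can jump between iterations, so the preceding argument does not apply. Instead we use the tracker to build an unbiased estimator.

Fix $w$, let $u=\nabla\ell(w)$, and draw samples $g^{(k)}=u+\xi^{(k)}$ one at a time. Write the VClip update as

$$F_k(m)=m+\frac{\tau\,(g^{(k)}-m)}{\max\{\tau,\ \|g^{(k)}-m\|\}}.$$

Run two trackers on the same samples, with the second one skipping the first sample. That is, set $x_0=y_1=0$, $x_k=F_k(x_{k-1})$ for $k\ge1$, and $y_k=F_k(y_{k-1})$ for $k\ge2$. Stop when they meet, and return

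$$\hat g=\sum_{k=1}^N(x_k-y_k),\qquad N=\min\{k\ge1:x_k=y_k\}.\tag{6}$$

This lagged coupling is due to Glynn and Rhee (2014); see also Jacob et al. (2020). What we add is that it suits the median tracker. Two trackers merge as soon as a sample falls within distance $\tau$ of both. Their long-run mean is the center of symmetry, whatever the tails.

> **Theorem 4.1.** Suppose that the noise is symmetric, $\mathbb P(\|\xi\|\le\tau/8)\ge3/4$ and $\|u\|\le\tau/8$. Then
> $$\mathbb E\hat g=u,\qquad\|\hat g\|\le\tau N,\qquad\mathbb EN\le7,$$
> and $\mathbb P(N>k)\le2\exp(-k/14)$ for every integer $k\ge0$.

If Assumption 2.1 holds only with $q<3/4$, we form each $g^{(k)}$ from $n_q=\lceil260/q^2\rceil$ oracle calls, as in Lemma B.1. For $q\ge3/4$ we set $n_q=1$.

> **Corollary 4.2.** Let $\ell$ be convex and $G$-Lipschitz, with a minimizer within distance $D$ of $w_0$. Let Assumption 2.1 hold, and set $K=\max\{G,s_0,s_1G\}$. Compute $\hat g_t$ by (6) at $w_t$ with $\tau=8K$. Let $w_{t+1}$ be the projection of $w_t-\frac D{K\sqrt T}\hat g_t$ onto the ball of radius $D$ around $w_0$. Then $\bar w_T=\frac1T\sum_{t<T}w_t$ satisfies
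> $$\mathbb E[\ell(\bar w_T)-\inf\ell]\le\frac{CDK}{\sqrt T},$$
> with at most $7n_qT$ oracle calls in expectation. With probability at least $1-\delta$, the error is at most $CDK\sqrt{\Lambda/T}$ and the number of calls is at most $Cn_q(T+\Lambda)$.

For $q=3/4$, $s_1=0$ and $T\ge s_0^2/G^2$, the bound in expectation is minimax optimal in high dimension, up to a universal constant. Indeed, the class contains exact oracles and Gaussian noise, for which the classical lower bounds are of order $DG/\sqrt T$ and $Ds_0/\sqrt T$ (Nemirovsky and Yudin, 1983).

The random sample size in (6) cannot be replaced by a fixed one.

> **Proposition 4.3.** Let $\varphi:\mathbb R^n\to\mathbb R$ be measurable, and apply it to $n$ independent samples of $u+\xi$. Suppose that there are finite $b,v$ such that $|\mathbb E\varphi-u|\le b$ and $\mathbb E\varphi^2\le v$ for $u=\pm G$ and every symmetric $\xi$ with $\mathbb P(\xi=0)\ge3/4$. Then $b\ge14^{-n}G$.

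The convex bound of Schaipp et al. (Proposition 5.4) has an error floor proportional to the bias. On our noise class, any bound of that type therefore needs $\Omega(\log(1/\epsilon))$ samples per step for accuracy $\epsilon$, whichever aggregation rule replaces the median. Corollary 4.2 avoids this factor.

## 5 Conclusion

The online median method converges at rate $1/\sqrt T$ on smooth problems, with one sample per iteration and without moments. Coupling two trackers gives the minimax rate on convex Lipschitz problems under the same noise assumption.

Some limitations remain. Our parameters use the horizon and bounds on the problem constants, whereas SMGD needs no such bounds in the convex case. We do not treat (2) with $\tau$ independent of $T$, or on nonsmooth objectives. We prove no lower bound matching (5), and our numerical constants are not optimized.

## A Missing Proofs for Section 3

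### A.1 On the Growth Assumption: Proof of Proposition 3.4

Fix $e\ne0$, let $r=\|e\|$, and define

$$S(z)=\tfrac12\big(\mathcal D_\mu(z+e)+\mathcal D_\mu(z-e)\big)-\mathcal D_\mu(z).$$

Convexity gives $S\ge0$. Since $\mathcal D_\mu$ is even, $R_w(e)=\mathbb ES(\xi)$ for symmetric noise.

> **Lemma A.1.** Let $z_0\perp e$ and $\rho=\max\{\|z_0\|,r,\mu\}$. If $\|z-z_0\|\le\rho/4$, then $S(z)\ge r^2/(11\rho)$.

*Proof.* Write $z=ae/r+z_\perp$ with $z_\perp\perp e$, and let $b=\|z_\perp\|$. Then $|a|\le\rho/4$ and $|b-\|z_0\||\le\rho/4$, so $b\le5\rho/4$.

The function $f(y)=\mathcal D_\mu(ye/r+z_\perp)$ is even and convex, with $f'(y)=y/\max\{\mu,\sqrt{y^2+b^2}\}$ for $y\ne0$. We may assume $a\ge0$. We have

$$S(z)=\frac12\int_0^r\big(f'(a+x)-f'(a-x)\big)\,dx,$$

with a nonnegative integrand. We claim that the integrand is at least $x/(2\rho)$ for $r/2<x<r$.

If $x>a$, then $f'(a-x)\le0$. Also $f'(a+x)\ge f'(x)\ge x/(2\rho)$, because $\mu\le\rho$ and $x^2+b^2\le\frac{41}{16}\rho^2$.

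If $x\le a$, then $r<\rho/2$, so $\rho=\mu$ or $\rho=\|z_0\|$. In the latter case $b\ge3\rho/4$. In either case $f'$ is Lipschitz. Let $y\in[a-x,a+x]\subset[0,\rho/2]$.

- If $y^2+b^2<\mu^2$, then $f''(y)=1/\mu\ge1/\rho$.
- If $y^2+b^2>\mu^2$, then $b\ge3\rho/4$ also when $\rho=\mu$. Hence
$$f''(y)=\frac{b^2}{y^2+b^2}\cdot\frac1{\sqrt{y^2+b^2}}\ge\frac9{13}\cdot\frac4{\sqrt{29}\,\rho}\ge\frac1{2\rho}.$$

Integrating $f''$ proves the claim. Therefore $S(z)\ge\frac12\int_{r/2}^r\frac x{2\rho}\,dx=\frac{3r^2}{32\rho}\ge\frac{r^2}{11\rho}$. ∎

**Proof of part (i).** Take $z_0=0$. With probability at least $q$ we have $\|\xi\|\le\mu/4\le\rho/4$. Thus $R_w(e)\ge qr^2/(11\max\{r,\mu\})$.

**Proof of parts (ii) and (iii).** Let $s=s(w)$, and let $\xi,\xi'$ be independent copies of the noise. For $\theta\in[0,1]$, put $z(\theta)=p_1(\theta)\xi+p_2(\theta)\xi'$, where $p_1,p_2\in[0,1]$ are determined by

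$$p_1^\alpha+p_2^\alpha=1,\qquad p_1-p_2=2\theta-1.$$

In (ii), $\alpha$ is the stability index, so each $z(\theta)$ has the law of $\xi$. In (iii) we take $\alpha=1$, so $z(\theta)=\theta\xi+(1-\theta)\xi'$. In both cases, the excess loss of the oracle in use is

$$R_w(e)=\mathbb E\int_0^1S(z(\theta))\,d\theta.$$

By symmetry, with probability at least $q^2/2$ we have $\|\xi\|\le s$, $\|\xi'\|\le s$ and $\langle\xi,e\rangle\langle\xi',e\rangle\le0$. Work on this event. Since $p_1$ increases and $p_2$ decreases, the curve $z$ is $2s$-Lipschitz. It joins $\xi'$ to $\xi$, so there is $\theta_0$ with $z_0:=z(\theta_0)\perp e$. Also $\|z_0\|\le2s$.

Lemma A.1 applies when $|\theta-\theta_0|\le\rho/(8s)$. These $\theta$ form a subset of $[0,1]$ of length at least $\min\{1,\rho/(8s)\}$. The integral is thus at least $r^2/(11\max\{\rho,8s\})$, and

$$R_w(e)\ge\frac{q^2r^2}{22\max\{8s,r,\mu\}}.$$

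This gives the stated constants. For CClip, apply the bound with $\mu=0$ to each coordinate, use $|e_j|\le\|e\|$ in the denominators, sum, and divide by $\sqrt d$. ∎

**Skewed noise.** Let $\Phi_j$ be the distribution function of $\xi_j$. Then $\mathbb E[|x-\xi_j|-|\xi_j|]=\int_0^x(2\Phi_j(y)-1)\,dy$. This is at least $f_0x^2$ for $|x|\le a$. By convexity it is at least $f_0x^2/\max\{1,|x|/a\}$ for all $x$. Summing over coordinates gives the constants stated in Section 3.

### A.2 One Step of the Online Method

We start with a standard SPP estimate (cf. Asi and Duchi, 2019).

> **Lemma A.2.** We have $\|m_{t+1}-m_t\|\le\tau$ and, for every $u$,
> $$\tfrac12\|m_{t+1}-u\|^2\le\tfrac12\|m_t-u\|^2-\tau\big(\mathcal D(m_t-g_t)-\mathcal D(u-g_t)\big)+\tfrac12\tau^2.$$

*Proof.* Let $x=\|m_{t+1}-m_t\|$. The vector $(m_t-m_{t+1})/\tau$ is a subgradient of $\mathcal D$, so $x\le\tau$. Strong convexity of the proximal objective gives

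$$\tau\mathcal D(m_{t+1}-g_t)+\tfrac12x^2+\tfrac12\|m_{t+1}-u\|^2\le\tau\mathcal D(u-g_t)+\tfrac12\|m_t-u\|^2.$$

Now use $\mathcal D(m_{t+1}-g_t)\ge\mathcal D(m_t-g_t)-x$ and $\tau x-x^2/2\le\tau^2/2$. ∎

As in analyses of linear momentum (Ghadimi et al., 2020), our Lyapunov function adds the tracking error to the objective. Define

$$V_t=L\big(\ell(w_t)-\inf\ell\big)+\tfrac12\|m_t-\nabla\ell(w_t)\|^2,\qquad h(x)=\frac{x^2}{\max\{\sigma,\kappa x\}},$$

$$Z_t=\mathcal D(m_t-g_t)-\mathcal D(\nabla\ell(w_t)-g_t).$$

Smoothness gives $\|\nabla\ell\|^2\le2L(\ell-\inf\ell)$. Hence $P_t^2\le2V_t$ and $V_0\le2L\Delta$. Also $|Z_t|\le P_t$. The function $h$ is nondecreasing on $[0,\infty)$, with $h(x)\le x$ and $h(cx)\ge c^2h(x)$ for $c\in[0,1]$.

> **Lemma A.3.** Let $\eta_t$ be given by (4). If (3) holds at $w_t$, then
> $$V_{t+1}\le V_t-\frac\tau{256}h(P_t)+\tau^2+64\tau\beta^2\sigma+\tau(\mathbb E_tZ_t-Z_t).$$

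*Proof.* Write $u=\nabla\ell(w_t)$, $E=\|m_t-u\|$, $M=\|m_{t+1}\|$, $P=P_t$, $Q=\max\{\sigma,\kappa P\}$ and $\gamma=L\eta_t$. Then

$$\gamma M=\frac\tau{32}\min\Big\{\frac M\sigma,\frac1\kappa\Big\}\le\frac\tau{32},\qquad\gamma M^2=\frac\tau{32}h(M).$$

Smoothness and $\|m_{t+1}-u\|\le E+\tau$ give

$$L\ell(w_{t+1})\le L\ell(w_t)-\gamma M^2+\gamma M(E+\tau)+\tfrac12\gamma^2M^2,$$

$$\tfrac12\|m_{t+1}-\nabla\ell(w_{t+1})\|^2\le\tfrac12\|m_{t+1}-u\|^2+\gamma M(E+\tau)+\tfrac12\gamma^2M^2.$$

Add these inequalities and apply Lemma A.2. By (3), $\mathbb E_tZ_t\ge E^2/Q-\beta P$. We obtain

$$V_{t+1}\le V_t+\Gamma+\tfrac34\tau^2+\tau\beta P+\tau(\mathbb E_tZ_t-Z_t),\qquad\Gamma:=\gamma M(2E-M)-\frac{\tau E^2}Q.$$

We show that $\Gamma\le-\frac\tau{128}h(P)+\frac14\tau^2$ for every realization of $g_t$.

*Case 1: $E\ge P/8$.* Here $E^2/Q\ge E\min\{E/\sigma,1/(8\kappa)\}$. The term $\gamma M(2E-M)$ is nonpositive if $M\ge2E$. Otherwise it is at most

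$$\frac{\tau E}{16}\min\Big\{\frac{2E}\sigma,\frac1\kappa\Big\}\le\frac{\tau E^2}{2Q}.$$

Thus $\Gamma\le-\tau E^2/(2Q)\le-\tau h(P)/128$.

*Case 2: $E<P/8$ and $\tau<P/8$.* Now $P=\|u\|$, so $M\ge P-E-\tau\ge3P/4$ and $2E\le M/3$. Hence

$$\Gamma\le-\frac23\cdot\frac\tau{32}h(M)\le-\frac{3\tau}{256}h(P).$$

*Case 3: $E<P/8\le\tau$.* Then $\Gamma\le2E\gamma M\le\tau^2/16$, and $\tau h(P)/128\le\tau^2/16$.

It remains to check that $\beta P\le h(P)/256+64\beta^2\sigma$. If $h(P)=P/\kappa$, this follows from $\beta\kappa\le1/256$. If $h(P)=P^2/\sigma$, it is Young's inequality. ∎

### A.3 Rates for Smooth Nonconvex Functions

The next lemma combines an induction that confines the iterates (Gorbunov et al., 2020) with an exponential supermartingale whose variance is absorbed by the descent (Liu et al., 2023).

> **Lemma A.4.** Use the parameters (4), and let $B,\nu>0$. Suppose that (3) holds whenever $\|\nabla\ell(w)\|\le B$, and that
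> $$3L\Delta+64T\tau\beta^2\sigma+256\tau\nu\max\{\sigma,\kappa B\}\le B^2/2.\tag{7}$$
> With probability at least $1-\exp(-\nu)$, we have $P_t\le B$ for all $t\le T$, and $\sum_{t<T}h(P_t)\le256B^2/\tau$.

*Proof.* Let $\lambda=1/(256\max\{\sigma,\kappa B\})$. The bound $P_k$ on $|Z_k|$ is known before iteration $k$. By Hoeffding's lemma,

$$\exp\Big(\lambda\sum_{k<t}(\mathbb E_kZ_k-Z_k)-\frac{\lambda^2}2\sum_{k<t}P_k^2\Big)$$

is a supermartingale. By Ville's inequality, with probability at least $1-\exp(-\nu)$,

$$\sum_{k<t}(\mathbb E_kZ_k-Z_k)\le\frac\lambda2\sum_{k<t}P_k^2+\frac\nu\lambda\qquad\text{for all }t.$$

Work on this event. Let $t\le T$, and suppose that $P_k\le B$ for all $k<t$. Then Lemma A.3 applies at these steps, and $\lambda P_k^2/2\le h(P_k)/512$. Summing, and using $V_0+T\tau^2\le3L\Delta$ and (7), we get

$$V_t+\frac\tau{512}\sum_{k<t}h(P_k)\le\frac{B^2}2.$$

In particular $P_t\le B$, which closes the induction. Taking $t=T$ bounds the sum. ∎

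**Proof of Theorem 3.2.** Condition (7) holds with $\nu=\Lambda$ and

$$B^2=\max\big\{12L\Delta+256T\tau\beta^2\sigma,\ \ 1024\tau\Lambda\sigma,\ \ (1024\tau\Lambda\kappa)^2\big\}.$$

Since $L\Delta=T\tau^2$ and $\kappa^2\Lambda^2\le T$, Lemma A.4 gives

$$H:=\frac1T\sum_{t<T}h(P_t)\le C\Big(\tau+\beta^2\sigma+\frac{\sigma\Lambda}T\Big).$$

For all $x\ge0$ we have $x\le\sqrt{\sigma h(x)}+\kappa h(x)$. By Jensen's inequality, $(\frac1T\sum_tP_t)^2\le2\sigma H+2\kappa^2H^2$. Finally, $\kappa\beta\le1$ and $\kappa^2\Lambda^2\le T$ imply $\kappa^2H^2\le C(\kappa^2\tau^2+\beta^2\sigma^2+\sigma^2/T)$. ∎

**Proof of Theorem 3.3.** First run the method with (4). For $B=4\sqrt{L\Delta}$ and $\nu=\sqrt{L\Delta T}/(64\sigma)$, condition (7) reads $7L\Delta\le8L\Delta$. On the event of Lemma A.4,

$$\kappa\|m_{t+1}\|\le2\kappa P_{t+1}\le2\kappa B\le\sigma\qquad(t<T).$$

So this run coincides with the constant-step run driven by the same randomness. On the same event $h(P_t)=P_t^2/\sigma$, which gives the first bound.

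For the constant-step run we always have $\|m_t\|\le\tau t$. Hence, for $t\le T$,

$$\|\nabla\ell(w_t)\|\le\sqrt{2L\Delta}+\frac{\tau^2T^2}{32\sigma}\le2T\sqrt{L\Delta}.$$

Using this on the complementary event gives the bound in expectation. ∎

**Proof of Corollary 3.5.** For Huber in (i), we have $s(w)\le\mu/4$ whenever $\|\nabla\ell(w)\|\le B$. Proposition 3.4(i) gives $\sigma=\kappa\mu\ge2\kappa B$, so Theorem 3.3 applies. For stable noise, use Proposition 3.4(ii) and increase $\sigma$ if needed.

For (ii), insert the three cases of Proposition 3.4 into Theorem 3.2, with $\mu=4s_0$ in the first and $\mu=0$ in the others. ∎

## B Missing Proofs for Section 4

### B.1 The Coupled Estimator: Proof of Theorem 4.1

Each $F_k$ is a proximal map, hence nonexpansive. Thus $\|x_k-y_k\|\le\|x_1-y_1\|\le\tau$, and $\|\hat g\|\le\tau N$.

**Meeting time.** Let $r_k=\max\{\|x_k-u\|,\|y_k-u\|\}/\tau$. Then $r_1\le9/8$, and $r_k\le r_{k-1}+1$ for $k\ge2$. Call step $k\ge2$ *good* if $\|\xi^{(k)}\|\le\tau/8$. At a good step,

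$$a:=\max\{\|x_{k-1}-g^{(k)}\|,\ \|y_{k-1}-g^{(k)}\|\}\le\tau(r_{k-1}+1/8).$$

Note that $\|F_k(m)-g^{(k)}\|=\max\{\|m-g^{(k)}\|-\tau,\,0\}$. If $a\le\tau$, both trackers move to $g^{(k)}$, and $N\le k$. Otherwise,

$$\tau r_k\le a-\tau+\tau/8\le\tau(r_{k-1}-3/4).$$

Set $\chi_k=-3/4$ at good steps and $\chi_k=1$ at the others. Let $W_k=\frac98+\sum_{j=2}^k\chi_j$. On $\{N>k\}$ we have $W_k\ge r_k\ge0$. Hence $N\le N':=\min\{k:W_k<0\}$.

The $\chi_k$ are i.i.d., and $\mathbb E\exp(\chi_k/2)\le\frac14\exp(\frac12)+\frac34\exp(-\frac38)<0.93$. For $k\ge1$, Markov's inequality gives

$$\mathbb P(N'>k)\le\mathbb E\exp(W_k/2)\le\exp(9/16)\,0.93^{k-1}\le2\exp(-k/14).$$

Also $\mathbb E\chi_k\le-5/16$ and $W_{N'}\ge-3/4$. Wald's identity yields $\frac5{16}(\mathbb EN'-1)\le\frac98+\frac34$, so $\mathbb EN\le7$.

**Unbiasedness.** The bounded vectors $y_k$ and $x_{k-1}$ have the same law. Therefore

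$$\mathbb E\sum_{k=1}^J(x_k-y_k)=\mathbb Ex_J.$$

The terms vanish for $k\ge N$, and the partial sums are bounded by $\tau N$. By dominated convergence, $\mathbb E\hat g=\lim_J\mathbb Ex_J$.

For the analysis only, start a third tracker at the true gradient: $z_0=u$ and $z_k=F_k(z_{k-1})$. By induction, $z_k-u$ is a bounded odd function of $(\xi^{(1)},\dots,\xi^{(k)})$. Symmetry gives $\mathbb Ez_k=u$.

Since $\|z_1-u\|\le\tau$, the meeting-time argument also applies to the pair $(x_k,z_k)$. So $x_k=z_k$ eventually, almost surely. Nonexpansiveness gives $\|x_k-z_k\|\le\|u\|$. Dominated convergence now yields $\mathbb Ex_J\to u$. ∎

### B.2 Rates for Convex Lipschitz Functions: Proof of Corollary 4.2

We first reduce to the case $q\ge3/4$.

> **Lemma B.1.** Let $\xi$ be symmetric with $\mathbb P(\|\xi\|\le K)\ge q$. Draw $n=\lceil260/q^2\rceil$ independent samples $g_i=u+\xi_i$. Let $\tilde g$ be the minimizer of $m\mapsto\sum_i\mathcal D_{4K}(m-g_i)$ closest to $g_1$. Then $\tilde g-u$ is symmetric, and $\mathbb P(\|\tilde g-u\|\le K)\ge3/4$.

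*Proof.* The set of minimizers is nonempty, compact and convex, so $\tilde g$ is well defined. The vector $\tilde g-u$ is an odd function of $(\xi_1,\dots,\xi_n)$, hence symmetric.

Let $f(e)=\frac1n\sum_i\mathcal D_{4K}(e-\xi_i)$, and let $\hat q$ be the fraction of samples with $\|\xi_i\|\le K$. By symmetry, $\nabla f(0)$ is an average of independent centered vectors of norm at most one. Chebyshev's inequality gives

$$\mathbb P(\|\nabla f(0)\|\ge q/8)+\mathbb P(\hat q<q/2)\le\frac{65}{nq^2}\le\frac14.$$

Suppose that neither event occurs, and let $\|e\|=K$. The terms with $\|\xi_i\|\le K$ are quadratic on the segment $[0,e]$, and all other terms are convex. Hence

$$\langle\nabla f(e),e\rangle\ge\hat qK/4-K\|\nabla f(0)\|>0.$$

By convexity, every minimizer of $f$ has norm at most $K$. ∎

Since $s(w)\le K$ and $\|\nabla\ell(w)\|\le K$, Theorem 4.1 applies conditionally at every iteration. Let $N_t$ be the meeting time, $\eta=D/(K\sqrt T)$, and $w_*$ a minimizer in the ball. The optimality condition of the projection gives

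$$\langle\hat g_t,w_t-w_*\rangle\le\frac{\|w_t-w_*\|^2-\|w_{t+1}-w_*\|^2}{2\eta}+\langle\hat g_t,w_t-w_{t+1}\rangle-\frac{\|w_t-w_{t+1}\|^2}{2\eta}.$$

The last two terms sum to at most $b_t:=\min\{\eta\|\hat g_t\|^2/2,\ 2D\|\hat g_t\|\}$. Put $A_t=\langle\nabla\ell(w_t)-\hat g_t,w_t-w_*\rangle+b_t$. By convexity,

$$T\big(\ell(\bar w_T)-\inf\ell\big)\le\frac{D^2}{2\eta}+\sum_{t<T}A_t.$$

Theorem 4.1 gives $\mathbb E_tA_t\le C\eta K^2$ and $\mathbb E_tN_t\le7$. This proves the statements in expectation.

For the remaining statements we use the martingale Bernstein inequality (Wainwright, 2019, Theorems 2.13 and 2.19) in the following form. Let $X_t$ be determined at the end of iteration $t$, and suppose that, conditionally on the past, $\mathbb P(|X_t|>x)\le3\exp(-x/a)$ for all $x\ge0$. Then, with probability at least $1-\delta/2$,

$$\sum_{t<T}(X_t-\mathbb E_tX_t)\le Ca\big(\sqrt{T\Lambda}+\Lambda\big).$$

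This applies to $N_t$ with $a=14$, which bounds the number of calls. Since $|A_t|\le40DKN_t$, it applies to $A_t$ with $a=560DK$, which bounds the error when $\Lambda\le T$. When $\Lambda>T$, use $\ell(\bar w_T)-\inf\ell\le2DG$. ∎

### B.3 Fixed Sample Sizes: Proof of Proposition 4.3

Fix $\varsigma>0$. Let $\mathbb E_{u,p}$ denote expectation under the noise law $(1-p)\delta_0+p\,\mathcal N(0,\varsigma^2)$, where $\delta_0$ is the point mass at zero. The hypotheses apply for $p\in[0,1/4]$. For $p=1/4$, all $n$ samples come from the Gaussian component with probability $4^{-n}$. Hence $\mathbb E_{u,1}\varphi^2\le4^nv$.

The map $p\mapsto\mathbb E_{u,p}\varphi-u$ is a polynomial of degree at most $n$, bounded by $b$ on $[0,1/4]$. By the extremal property of Chebyshev polynomials, a polynomial of degree at most $n$ that is bounded by $b$ on $[-1,1]$ is bounded by $b(2x)^n$ at $x\ge1$. With $x=8p-1$, we get

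$$|\mathbb E_{u,1}\varphi-u|\le14^nb\qquad(u=\pm G).$$

Let $f_\pm$ be the joint density of $n$ independent $\mathcal N(\pm G,\varsigma^2)$ samples. By the Cauchy–Schwarz inequality,

$$2G-2\cdot14^nb\le\int|\varphi|\,|f_+-f_-|\le\Big(2\cdot4^nv\int|f_+-f_-|\Big)^{1/2}.$$

The right side tends to zero as $\varsigma\to\infty$. Therefore $b\ge14^{-n}G$. ∎
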